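# The Sample Complexity of Gain Ratio Splitting: Improving on Minimax Rate-Optimal Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Jiao, Han and Weissman proposed growing ID3 and C4.5 trees with minimax rate-optimal entropy estimators, which make $n$ samples worth about $n\ln n$ samples of the Maximum Likelihood Estimator (MLE). We determine how far this proposal can be improved for the gain ratio of C4.5. The task is to choose between two features with $a$ values each, given a label with $K$ values, while losing at most a fixed $\delta\in(0,1)$ in gain ratio. We let $a,K\to\infty$ at arbitrary relative rates, and assume that both features have entropy at least a positive constant.

We find the minimax sample complexity $n^\star$ up to constant factors. It has three regimes. For instance, if $K\ge(a\ln a)^\delta$, then $n^\star= Ka^{1-\delta}/((\ln a)^\delta\ln(aK))$. Under Poisson sampling, substituting the Jiao–Venkat–Han–Weissman (JVHW) estimator into the gain ratio requires order $n^\star\ln a$ samples. So does every additive estimator that ignores unseen symbols and has the same bias and variance guarantees. The MLE requires order $n^\star\ln a\ln(aK)$, while an explicit nonlinear correction attains $n^\star$. For $a=K$, the best possible enlargement of the sample size is therefore from $n$ to order $n\ln^2n$.

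## 1 Introduction

A decision tree is usually grown by scoring the candidate splits at a node and keeping the best one. ID3 [1] scores a feature by its mutual information with the label. C4.5 [2] divides this quantity by the entropy of the feature, which gives the gain ratio. Both scores must be estimated from the data that reach the node.

Nowozin [3] showed empirically that better entropy estimates can give better trees. Zhu, Jiao, Han and Weissman [4] then proposed using minimax rate-optimal estimators in both algorithms. For two features with $a$ values and a label with $K$ values, they proved that these estimators find a near-best ID3 split when $n\gg aK/\ln(aK)$, whereas the MLE needs $n\gg aK$. Their evidence for C4.5 is experimental. This leaves open whether optimal entropy estimates give an optimal rule for the gain ratio. We show that they do not.

The closest theory concerns a single entropy. Han, Jiao and Weissman [5] determined the minimax risk under an upper bound on the entropy, including the regime where consistent estimation is impossible, and found the $n\ln n$ enlargement there too. Their minimax bounds match up to a constant factor in the error. In our problem, such a factor changes the exponent of the sample size. Batu et al. [6] and Valiant [7] determined the exponent for multiplicative approximation of the entropy, but the three methods compared here share the same exponent. Normalized mutual information has been studied as an estimation target [8], but we know of no published sample complexity for gain ratio selection.

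### 1.1 Main contributions

We consider two features, a fixed tolerance $\delta$, a fixed positive lower bound on the feature entropies, and $a,K\to\infty$.

1. We prove a lower bound for every selection rule, and construct a rule that meets it up to a constant factor. The rule does not need to know $\delta$.

2. Under Poisson sampling, we prove that substituting a rate-optimal additive entropy estimator (Definition 1), such as JVHW, costs a factor of order $\ln a$ more samples than necessary. The MLE costs a factor of order $\ln a\ln(aK)$.

These are asymptotic, worst-case statements about one multiway split, as is the theorem of [4]. We do not optimize constants, model the other heuristics of C4.5, or make claims about test accuracy.

## 2 Preliminaries

**Notation.** Write $\alpha=\ln a$, $k=\ln K$, $\lambda=\ln\ln a$ and $x_+=\max\{x,0\}$. Limits are taken as $a,K\to\infty$, and inequalities are asserted for large $a,K$. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the distribution. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the parameters $\delta,h$ below and on the constants in Definition 1. For a discrete variable $X$, we denote the random variable $P_X(X)$ by $p_X$.

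### 2.1 Decision tree learning

The gain ratio of a feature $A$ for a label $C$ is

$$G=\frac{I(C;A)}{H(A)}=1-R,\qquad R=\frac{H(A|C)}{H(A)}.$$

Given an entropy estimator $\hat H$, the *substitution rule* chooses the feature with the smaller value of

$$\hat R=\frac{\hat H(A,C)-\hat H(C)}{\hat H(A)}.$$

Ties and zero denominators are resolved arbitrarily.

Some lower bound on $H(A)$ is necessary. The indicator of a very rare class has gain ratio $1$, an equally rare independent indicator has gain ratio $0$, and both look constant in the sample.

### 2.2 Estimation of functionals of discrete distributions

Estimating the entropy on $S$ symbols to a small constant accuracy takes order $S/\ln S$ samples [9]. The minimax rates are attained by polynomial approximation [10, 11]. As in these works, we draw a $\mathrm{Poi}(n)$ number of samples, so the counts $N_x\sim\mathrm{Poi}(nP_X(x))$ are independent.

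**Definition 1.** An estimator $\hat H=\sum_x\xi(N_x)$ is *rate-optimal additive* if $\xi(0)=0$ and, for some constant $c\in(0,1)$, uniformly over $p\in[0,1]$ and $N\sim\mathrm{Poi}(np)$,

$$\Big|\mathbb E\xi(N)-p\ln\frac1p\Big|\lesssim\frac1{n\ln n},\qquad \mathrm{Var}\,\xi(N)\lesssim n^{-c}\Big(p+\frac1n\Big).$$

The function $\xi$ may depend on $n$ and the alphabet sizes. It may also use independent randomness for each symbol, as in sample splitting.

The JVHW estimator [10], with the tuning of [5, Lemma 8], satisfies this definition. It assigns zero to unseen symbols. That lemma bounds its bias per symbol by $O(1/(n\ln n))$, and its variance per symbol by $O(n^{\epsilon-2}\ln^4n+p\ln^2p/n)$ for a constant $\epsilon<1$.

## 3 Theoretical results

Fix $\delta\in(0,1)$ and $h>0$. Let $\mathcal P$ be the set of laws of $(C,A_1,A_2)$ on $[K]\times[a]^2$ with $H(A_1),H(A_2)\ge h$, and let $G_i=1-R_i$ be the gain ratio of $A_i$. Following [4], we define the worst-case mistake probability of a rule $\hat i$ by

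$$\mathrm{err}(\hat i)=\sup_{P\in\mathcal P}\mathbb P\big(G_{\hat i}<G_{3-\hat i}-\delta\big).$$

For $\ell>0$, let

$$\phi(\ell,t)=\frac{\alpha}{\alpha+t}-\frac{\ell}{\min\{\ell+k,\alpha\}+t},\qquad \Phi(\ell)=\sup_{t\ge\lambda}\phi(\ell,t).$$

The equation $\Phi(\ell)=\delta$ has a unique solution $\ell_\delta$ (Lemma 1). Define

$$n^\star=\frac{Ke^{\ell_\delta}}{\ln(aK)}.$$

Our first result identifies $n^\star$ as the sample complexity. It is proved in Appendix B.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $h>0$, and let $a,K\to\infty$. There are constants $c_1,c_2>0$, depending only on $\delta$ and $h$, with the following properties.*

1. *If $n\ge c_2n^\star$, then Algorithm 1 satisfies $\mathrm{err}\to0$.*
2. *If $n\le c_1n^\star$, then every rule, randomized or not, satisfies $\liminf\mathrm{err}\ge1/2$.*

The same sample complexity holds for a fixed sample size, since $\mathrm{Poi}(n/2)\le n\le\mathrm{Poi}(2n)$ w.h.p.

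---

**Algorithm 1** Corrected gain ratio

1. Set $m=(n\ln n)/1000$ and $r=3m/n$. Define $g_j$ by $\big(\sin\sqrt{ry}/\sqrt{ry}\big)^4=\sum_{j\ge0}g_jy^j/j!$.
2. For each feature $A$ and each $X\in\{A,C,(A,C)\}$, compute, with $\psi$ the digamma function,
$$\hat H_0(X)=\sum_{x:N_x\ge1}\frac{N_x}{n}\Big(\ln n-\psi(N_x)-\sum_{j\ge N_x}\frac{g_j}{j}\Big).$$
3. Summing over the counts $N$ of the cells of $(A,C)$, compute
$$\hat W=\Big(\sum_{N\ge1}\frac Nn g_{N-1}\Big)_+,\qquad \hat Q=\Big(\sum_{N\ge2}\frac{mN(N-1)}{n^2}g_{N-2}\Big)_+.$$
4. Compute the corrections, both zero if $\hat W=0$:
$$\hat\Delta=\hat W\ln\Big(1+\frac{\hat W}{\hat Q+n^{-1/6}}\Big),\qquad \hat\Delta'=\min\Big\{\hat\Delta,\ \hat W\ln\Big(1+\frac a{m\hat W}\Big)\Big\}.$$
5. **Return** the feature with the smaller value of
$$\hat R=\frac{\hat H_0(A,C)-\hat H_0(C)+\hat\Delta}{\hat H_0(A)+\hat\Delta'}.$$

---

Step 2 adds a term to Grassberger's digamma estimator [12], in the spirit of the smoothing and amplification methods of [13, 14]. Step 4 is related to the singleton–doubleton correction of Chao, Wang and Jost [15], but it acts at probability scale $1/(n\ln n)$ instead of $1/n$. The lower bound uses moment matching as in [10, 11], and a rare event of probability of order $1/\ln a$ as in [5].

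The next result locates the two methods compared in [4]. It is proved in Appendix C. We say that a rule *has threshold $n_0$* if there are constants $c_3,c_4>0$ such that $\mathrm{err}\to0$ for $n\ge c_4n_0$, and $\liminf\mathrm{err}\ge1/2$ for $n\le c_3n_0$.

**Theorem 2.** *In the setting of Theorem 1, under Poisson sampling:*

1. *the substitution rule of every rate-optimal additive estimator has threshold $n^\star\ln a$;*
2. *the substitution rule of the MLE has threshold $n^\star\ln a\ln(aK)$.*

Finally, we make $n^\star$ explicit. The proof is in Appendix A.

**Proposition 1.** *If $K\ge(a\ln a)^\delta$, then $e^{\ell_\delta}=a^{1-\delta}/(\ln a)^\delta$. In general, if $\ln K/\ln a\to\kappa\in[0,\infty]$, then $e^{\ell_\delta}=a^{\beta+o(1)}$, where*

$$\beta=\begin{cases}1-\delta,&\kappa\ge\delta,\\[2pt] \kappa(1-\delta)/\delta,&\delta(1-\delta)\le\kappa\le\delta,\\[2pt] \Big(\dfrac{1-\sqrt{\delta^2-\delta(1+\delta)\kappa}}{1+\delta}\Big)^2,&\kappa\le\delta(1-\delta).\end{cases}$$

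## 4 Discussion

Table 1 shows the three thresholds in a simple case.

Table 1: Order of the required sample size for $a=K$ and $\delta=1/2$.

| Rule | Sample size |
|---|---|
| MLE | $a^{3/2}(\ln a)^{1/2}$ |
| JVHW | $a^{3/2}(\ln a)^{-1/2}$ |
| Algorithm 1, and the lower bound for all rules | $a^{3/2}(\ln a)^{-3/2}$ |

The extra logarithm has an informal explanation. A rate-optimal additive estimator treats every cell of probability below $1/m$ as if its probability were about $1/m$. Let $W$ be the mass of these cells. If the scarcity of repeats shows that they are rarer by a factor $\rho$, then Jensen's inequality lets us add about $W\ln\rho$ to the estimate. To hold the correction at this level, a distribution must move mass of about $W/\rho$ to more probable cells. This reduces the hidden entropy by order $W(\ln a)/\rho$. The sum of the two savings is smallest at $\rho\asymp\ln a$.

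The three regimes reflect what the sample leaves uncertain. In the first, the uncertainty is in the numerator of the gain ratio. In the second, $n^\star=K^{1/\delta+o(1)}$, so adding feature values does not raise the exponent. In the third, the uncertainty in the denominator also matters. At $\kappa=0$ the exponent is $((1-\delta)/(1+\delta))^2$, which has the inverse-square form found in [6, 7].

## 5 Conclusion

For a fixed tolerance and feature entropies bounded away from zero, the sample size needed by the proposal of [4] for a gain ratio split can be reduced by a factor of order $\ln a$, and by no more. The improvement cannot come from substituting another rate-optimal additive estimator. Exact constants, and tolerances or entropy bounds that tend to zero, are not treated here.

## A Auxiliary results

We use two classical inequalities.

- *Markov's polynomial inequality:* a polynomial $q$ of degree at most $L$ satisfies $\max_{[0,b]}|q'|\le(2L^2/b)\max_{[0,b]}|q|$.
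- *The Poisson Poincaré inequality:* for $N\sim\mathrm{Poi}(y)$, we have $\mathrm{Var}\,F(N)\le y\,\mathbb E(F(N+1)-F(N))^2$.

### A.1 The function $\Phi$

Put $c_0=\frac12\big(\frac{1-\delta}{1+\delta}\big)^2$.

**Lemma 1.** *For $0<\ell\le\ell'$,*

$$\Phi(\ell')^2\,\frac{\ell'-\ell}{\alpha}\le\Phi(\ell)-\Phi(\ell')\le\frac{\ell'-\ell}{\min\{\ell,\alpha\}}.\tag{1}$$

*The root $\ell_\delta$ exists, is unique, and lies in $[2c_0\alpha,(1-\delta)\alpha]$. If $\Phi(\ell)\ge\delta$, the supremum is attained at some $t\le\alpha/\delta$.*

*Proof.* Since $\phi\to0$ as $t\to\infty$, we have $\Phi\ge0$, and a positive supremum is attained. The bound $\phi\le\alpha/(\alpha+t)$ gives the last claim.

The derivative $-\partial_\ell\phi$ equals $(k+t)/(\ell+k+t)^2$ for $\ell+k<\alpha$, and $1/(\alpha+t)$ for $\ell+k>\alpha$. It is positive and at most $1/\min\{\ell,\alpha\}$. Where $\phi>0$, it is at least $\phi^2/\alpha$. In the first case this follows by multiplying $\phi\le(k+t)/(\ell+k+t)$ by $\phi\le\alpha/(\ell+k+t)$. In the second it follows from $\phi^2\le\phi\le\alpha/(\alpha+t)$. Integration gives (1).

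For $\ell\le\alpha$,

$$\frac\alpha{\alpha+t}-\frac\ell{\ell+t}\le\phi(\ell,t)\le\frac{\alpha-\ell}{\alpha+t}.$$

Hence $\Phi((1-\delta)\alpha)\le\delta$, and the choice $t=\sqrt{\alpha\ell}$ gives $\Phi(2c_0\alpha)\ge\delta$. Existence and uniqueness follow from (1). ∎

In particular, $\ln n^\star\asymp\ln(aK)$, and for each fixed $\Gamma>0$,

$$\Phi(\ell_\delta-\Gamma)\ge\delta+\frac{\delta^2\Gamma}{\alpha},\qquad\Phi(\ell_\delta+\Gamma)\le\delta-\frac{\delta^2\Gamma}{2\alpha}.\tag{2}$$

Below, $\Gamma$ is always chosen last, and implied constants do not depend on it.

*Proof of Proposition 1.* If $\alpha-k\le\ell\le\alpha$, then $\Phi(\ell)=(\alpha-\ell)/(\alpha+\lambda)$. This gives the first claim.

For $\beta\in(0,1)$ and $\zeta=\min\{\beta+\kappa,1\}$, differentiation in $t$ gives

$$\Phi(\beta\alpha)\to\sup_{t\ge0}\Big\{\frac1{1+t}-\frac\beta{\zeta+t}\Big\}=\begin{cases}1-\beta/\zeta,&\sqrt\beta\le\zeta,\\(1-\sqrt\beta)^2/(1-\zeta),&\sqrt\beta>\zeta.\end{cases}$$

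The first two stated values of $\beta$ fall in the first case and give the limit $\delta$. For $\kappa<\delta(1-\delta)$, the third satisfies $(1-\sqrt\beta)^2=\delta(1-\beta-\kappa)$ and $\sqrt\beta<1-\delta$. It therefore falls in the second case and also gives $\delta$. By (1), $\ell_\delta/\alpha\to\beta$. ∎

### A.2 What the entropy estimators measure

Let $f(p)=\ln(1+1/(mp))$. For Algorithm 1, define

$$v(p)=e^{-np}\Big(\frac{\sin\sqrt{3mp}}{\sqrt{3mp}}\Big)^4,$$

so that $v(p)=\mathbb Eg_N$ for $N\sim\mathrm{Poi}(np)$.

We have $1-u^2/3\le\sin^2u/u^2\le(1+u^2/3)^{-1}$. The upper bound is the inequality $\csc^2u\ge u^{-2}+1/3$, which follows from the Laurent series for $u<\pi$ and is immediate for $u\ge\pi$. Thus, for large $n$,

$$(1-3mp)_+\le v(p)\le(1+mp)^{-2}.\tag{3}$$

**Lemma 2.** *The estimator $\hat H_0$ is rate-optimal additive. Let $\hat H$ be any rate-optimal additive estimator with $m=(n\ln n)/1000$, or the MLE with $m=n$. There is $c'>0$ such that, as $n\to\infty$, w.h.p.*

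$$\hat H(X)=H(X)-\mathbb Ef(p_X)+O\Big(\mathbb E\frac1{1+mp_X}+n^{-c'}\Big).\tag{4}$$

*Moreover, w.h.p. $\hat W$ and $\hat Q$ are within $n^{-1/3}$ of $\mathbb Ev(p_{AC})$ and $\mathbb E[mp_{AC}v(p_{AC})]$, respectively.*

*Proof.* Throughout, $y=np$ and $N\sim\mathrm{Poi}(y)$.

*The statistics of Algorithm 1.* We can write $(\sin u/u)^4=\mathbb E\cos(uS)$, where $S$ is a sum of four independent uniform variables on $[-1,1]$. Hence

$$|g_j|\le\frac{(16r)^jj!}{(2j)!}\le\frac{(16r)^j}{j!},\qquad e^{16r}\le n^{0.05}.$$

Apart from the part $\frac Nn(\ln n-\psi(N))$, the summands in Steps 2 and 3 are therefore $O(n^{-0.95}\ln^3n)$. That part has increments $O((\ln n+\ln(N+2))/n)$. By the Poincaré inequality, each summand has variance at most $pn^{-0.8}$. The identity $\mathbb E[NF(N-1)]=y\,\mathbb EF(N)$ and Chebyshev's inequality now give the claim for $\hat W$ and $\hat Q$.

By [12, Eq. (21)], $\mathbb E\psi(N+1)=\ln y+\int_y^\infty e^{-s}\,ds/s$. Also, $\mathbb P(N<j)=\int_y^\infty e^{-s}s^{j-1}\,ds/(j-1)!$. So the summand $\xi_0$ of $\hat H_0$ satisfies

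$$\mathbb E\xi_0(N)=p\ln\frac1p-p\int_p^\infty v(s)\frac{ds}s.$$

By (3), the integral lies in $[0,f(p)]$, and it is at least $\ln(1/(mp))-3$ when $mp\le1$. It thus equals $f(p)+O(1/(1+mp))$. This proves (4) for $\hat H_0$. Since $pf(p)\le1/m$, it also verifies Definition 1.

*A general rate-optimal additive estimator.* For $p\le1/n$, the condition $\xi(0)=0$ gives $\mathbb E_p\xi^2\le e\,np\,\mathbb E_{1/n}\xi^2\lesssim pn^{-c}$. Hence the total variance is $O(n^{-c})$ on every alphabet.

It remains to show that $d(y)=\mathbb E[\xi(N)-\xi_0(N)]$ is $O(\min\{p,1/m\})$. The bound $O(1/m)$ holds by definition. Write $d(y)=e^{-y}\sum_{j\ge1}d_jy^j/j!$, and let $s=e\ln n$. The second moment bounds at $y=s$ give $\sum_jd_j^2e^{-s}s^j/j!\le1$. By Cauchy–Schwarz, $d$ is entire and is bounded by $e^{2s}$ on the complex circle of radius $s$.

Let $q$ be the Taylor polynomial of $d$ of degree $L=\lceil8\ln n\rceil$. On $[0,\ln n]$, Cauchy's estimates give

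$$|d(y)-q(y)|\le e^{2s}\sum_{j>L}(y/s)^j\le y/n^2.$$

Thus $|q|\lesssim1/m$ on this interval, and $q(0)=0$. Markov's polynomial inequality gives $|d(y)|\lesssim yL^2/(m\ln n)\lesssim p$ there, which covers all $p\le1/m$.

*The MLE.* W.h.p. it differs from $\sum_x\frac{N_x}n\ln\frac n{N_x}$ by $O(n^{-1/3})$. This sum has variance $O(\ln^2n/n)$ by the Poincaré inequality. Its summand has mean $p(\ln n-\mathbb E\ln(N+1))$. Jensen's inequality and $\mathbb E(N+1)^{-1}\le1/y$ give

$$(\ln y)_+\le\mathbb E\ln(N+1)\le\ln(1+y).$$

These bounds differ by at most $2/(1+y)$, which proves (4). ∎

### A.3 The error of the corrected ratio

Fix a feature $A$ with $H=H(A)\ge h$. Write $D=H(A|C)$, $R=D/H$ and $z=p_{AC}$. Let $m$ satisfy

$$\ell_m:=\ln(m/K)-\lambda\ge c_0\alpha,$$

and let $v$ be any function satisfying (3). Define

$$W=\mathbb Ev(z),\qquad Q=\mathbb E[mzv(z)],\qquad U=\mathbb E[v(z)f(z)],\qquad V=\mathbb E[v(z)f(p_A)].$$

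For $\rho\ge0$ with $\rho Q\le W$, put

$$\Delta=W\ln(1+\rho),\qquad\Delta'=\min\Big\{\Delta,\ W\ln\Big(1+\frac a{mW}\Big)\Big\},\qquad\tilde R=\frac{D-U+\Delta}{H-V+\Delta'}.$$

If $W=0$, then $Q=U=V=0$, and we set $\Delta=\Delta'=0$.

**Lemma 3.** *Under these assumptions, the following hold.*

*(i) If $\hat H$ and $m$ are as in Lemma 2, then w.h.p.*

$$\frac{\hat H(A,C)-\hat H(C)+\Delta}{\hat H(A)+\Delta'}=\tilde R+O(1/\alpha).$$

*This remains true if $\Delta$ and $\Delta'$ on the left are perturbed by $O(1/\alpha)$.*

*(ii) $\tilde R\le R$.*

*(iii) If $R-\tilde R\ge\delta/2$, then $W\gtrsim1/\alpha$ and, for a constant $c>0$,*

$$R-\tilde R\le\Phi\big(\ell_m+\ln(1+\rho)\big)-c\,Q/W+O(1/\alpha).$$

*Proof. Basic estimates.* Let $\chi=\mathbb E\min\{1,\sqrt{K/(mp_A)}\}$ and $\tau=\sqrt{K/m}$. Then

$$\chi\le\mathbb P(p_A\le\tau)+\sqrt\tau\le\frac H{\ln(1/\tau)}+\sqrt\tau\lesssim\frac H\alpha.$$

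Put $\omega=(1+mz)v(z)$. Then $v(z)\le\omega\le(1+mz)^{-1}$ and $\mathbb E\omega=W+Q$. We have $\mathbb E[1/z\mid A]\le K/p_A$. Conditional Cauchy–Schwarz and $\ln u\le\sqrt u$ therefore give

$$\mathbb E(1+mz)^{-1/2}\le\chi,\qquad\mathbb E[\omega\ln(1+mz)]\le\chi,\qquad\mathbb E\Big[\omega\Big(\ln\frac{p_A}{Kz}\Big)_+\Big]\le\chi.\tag{5}$$

In particular, $W\le\chi$.

Next, $f$ is convex and decreasing, $z\le p_A$, $\mathbb E(1/z)\le aK$ and $\mathbb E(1/p_A)\le a$. Jensen's inequality with weight $v(z)$ gives

$$\Delta\le U\le W\ln\Big(1+\frac{aK}{mW}\Big),\qquad 0\le V\le\min\Big\{U,\ W\ln\Big(1+\frac a{mW}\Big)\Big\}.\tag{6}$$

Since $f(z)-f(p_A)\le\ln(p_A/z)$, (5) also gives

$$U-V\le Wk+\chi.\tag{7}$$

Finally, $\ln(1/z)-f(z)=\ln m-\ln(1+mz)$, and both $\ln(p_C/z)$ and $\ln(1/p_A)$ are nonnegative. Hence

$$D-U\ge\mathbb E\Big[\omega\ln\frac{mp_C}{1+mz}\Big]\ge(W+Q)\ln\frac{mW}K-\chi,\tag{8}$$

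$$H-U\ge\mathbb E\Big[\omega\ln\frac{mz}{(1+mz)p_A}\Big]\ge(W+Q)\ln\frac mK-2\chi.\tag{9}$$

In (8) we used Jensen's inequality with weight $\omega$, together with $\mathbb E(1/p_C)\le K$.

By (6), $U\le W\alpha+K/m$. Then (9) gives $H-U\ge c_0U-O(H/\alpha)$, so $H-U\gtrsim H$. Thus the denominator $\tilde H=H-V+\Delta'$ is of order $H$, and the numerator of $\tilde R$ is $O(H)$.

*Part (i).* By (3) and (5),

$$\mathbb E[(1-v(z))f(p_A)]\le\mathbb E[(1-v(z))f(z)]\lesssim\chi.$$

Also, $\mathbb Ef(p_C)\le K/m$ and $z\le\min\{p_A,p_C\}$. So (4) gives

$$\hat H(A,C)-\hat H(C)=D-U+O(H/\alpha),\qquad \hat H(A)=H-V+O(H/\alpha).$$

The claim follows because $\tilde H\asymp H\ge h$.

*Part (ii).* By (6) and the definition of $\Delta'$, we have $U-\Delta\ge0$ and $V-\Delta'\le U-\Delta$. Since $0\le R\le1$,

$$0\le R-\tilde R=\frac{(U-\Delta)-R(V-\Delta')}{\tilde H}\le\frac U{\tilde H}.\tag{10}$$

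*Part (iii).* By (10), $U\gtrsim H$. Combined with $U\le W\alpha+K/m$ and $W\le\chi$, this gives $W\asymp H/\alpha$. Consequently

$$\chi=O(W),\qquad\ln(mW/K)\ge\ell_m-O(1).$$

Since $U/W\gtrsim\alpha$, (6) also forces $aK\ge mW$. Define

$$d=\frac{D-U+\Delta}W,\quad s=\frac{H-U+\Delta}W,\quad e_1=\frac{U-\Delta}W,\quad e_2=\frac{U-V+\Delta'-\Delta}W.$$

Then $d\le s\asymp\alpha$, both $e_1$ and $e_2$ are nonnegative, and

$$R-\tilde R=\frac{d+e_1}{s+e_1}-\frac d{s+e_2}.$$

Let $\ell=\ell_m+\ln(1+\rho)-B$ for a large constant $B$, and let $b=c_0\alpha Q/(2W)$. Inequalities (8), (9), (6) and (7) give, respectively,

$$d\ge\ell+b,\qquad s\ge\ell+b+\lambda,\qquad e_1\le\alpha-\ell,\qquad e_2\le k+O(1).$$

After enlarging $B$, we also have $e_2\le\alpha-\ell$. Indeed, if $a\le mW$, then $e_2\le e_1+\ln2$. Otherwise $\Delta'/W\le\ln(2a/(mW))\le\alpha-k-\ell_m+O(1)$, and (7) gives the bound.

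Put $u_1=\alpha-\ell$, $u_2=\min\{k,u_1\}$ and $t=s-\ell-b\ge\lambda$. The preceding bounds imply

$$R-\tilde R\le\frac{d+u_1}{s+u_1}-\frac d{s+u_2}+O(1/\alpha).$$

Since $u_2\le u_1$, the difference on the right is nonincreasing in $d$. At $d=\ell+b$, it equals

$$\frac{t+u_2}{\ell+u_2+t}\Big(1-\frac b{s+u_2}\Big)-\frac t{\alpha+t}\Big(1-\frac b{s+u_1}\Big)\le\Big(1-\frac b{s+u_2}\Big)\phi(\ell,t).$$

The factor $1-b/(s+u_2)$ lies in $[0,1]$, so $R-\tilde R\ge\delta/2$ forces $\Phi(\ell)\ge\delta/3$. Moreover, $b/(s+u_2)\gtrsim Q/W$. Therefore $R-\tilde R\le\Phi(\ell)-cQ/W+O(1/\alpha)$. By (1), replacing $\ell$ with $\ell+B$ costs $O(1/\alpha)$. ∎

## B Proof of Theorem 1

### B.1 Achievability

Given $\Gamma$, choose $c_2$ so large that $n\ge c_2n^\star$ implies $\ln(m/K)\ge\ell_\delta+\Gamma$. Then $\ell_m\ge c_0\alpha$. Apply Lemma 3 to each feature, with the function $v$ of Algorithm 1 and

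$$\rho=\frac W{Q+n^{-1/6}}.$$

We first compare the empirical and population corrections. On $0\le W\le2$, $Q\ge0$, the partial derivatives of $\Delta$ in $W$ and $Q$ are $O(\ln n)$ and $O(n^{1/6})$. The function $W\ln(1+a/(mW))$ is increasing and concave, and vanishes at zero. It therefore changes by $O(n^{-1/3}\ln n)$ when $W$ changes by $n^{-1/3}$. By Lemma 2, w.h.p. $\hat\Delta-\Delta$ and $\hat\Delta'-\Delta'$ are $O(n^{-1/6})$. Lemma 3(i) then gives $\hat R=\tilde R+O(1/\alpha)$.

Suppose that $R-\tilde R\ge\delta/2$, and put $\theta=Q/W$. Since $W\gtrsim1/\alpha$, we have $1/\rho\le\theta+1/\alpha$. Hence $\ln(1+\rho)\ge\lambda-\ln(1+\alpha\theta)$. By Lemma 3(iii) and (1),

$$R-\tilde R\le\Phi(\ell_m+\lambda)+\frac{c_0^{-1}\ln(1+\alpha\theta)-c\,\alpha\theta}{\alpha}+O(1/\alpha).$$

The numerator of the middle term is bounded above uniformly in $\theta\ge0$. Also, $\ell_m+\lambda=\ln(m/K)$. Together with Lemma 3(ii), this shows that in all cases, w.h.p. for both features,

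$$-O(1/\alpha)\le R-\hat R\le\max\{\delta/2,\ \Phi(\ell_\delta+\Gamma)\}+O(1/\alpha).\tag{11}$$

By (2), this interval has length at most $\delta$ when $\Gamma$ is large. Choosing the smaller $\hat R$ then loses at most $\delta$.

### B.2 Converse

By thinning the sample, it suffices to treat $n=c_1n^\star$. Write $c_1=e^{-\Gamma}$ and $\ell=\ell_\delta-\Gamma$. By Lemma 1 and (2), there is $t\in[\lambda,\alpha/\delta]$ with

$$\phi(\ell,t)\ge\delta+\delta^2\Gamma/\alpha.\tag{12}$$

**Step 1: a rare event.** Let $B_0=\max\{e,h/c_0\}$, $w=B_0/\alpha$ and $K_0=\lceil e^{2B_0/\delta}\rceil$. Choose a variable $T\in\{0,\dots,K_0\}$ with

$$\mathbb P(T=0)=w,\qquad H(T)=wt.$$

This is possible by continuity. Subject to $\mathbb P(T=0)=w$, the least entropy is at most $w\ln(e/w)\le w\lambda$, and the largest is at least $(1-w)\ln K_0\ge B_0/\delta$.

Let $a'=a-2K_0$, $K'=K-K_0$ and $\Omega=[K']\times[a']^2$. Each law $P^\circ$ on $\Omega$ defines a law $P$ as follows. If $T=0$, draw $(C,A_1,A_2)$ from $P^\circ$. Otherwise, let all three variables equal $T$, encoded by the symbols not used in $\Omega$. Each of the three variables determines $T$. Writing $H^\circ$ for entropies under $P^\circ$, we obtain

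$$H(A_i)=w\big(t+H^\circ(A_i)\big),\qquad R_i=\frac{H^\circ(A_i|C)}{t+H^\circ(A_i)}.\tag{13}$$

In particular, $P\in\mathcal P$ if $H^\circ(A_i)\ge c_0\alpha$ for both $i$.

**Step 2: matching moments with little mass.** Set

$$L=\lceil2\log_2n\rceil,\qquad b=\frac L{4e},\qquad x_1=\frac b{\alpha L^2}.$$

By Markov's polynomial inequality, every $q$ of degree at most $L$ satisfies $|q(x_1)-q(0)|\le(2/\alpha)\max_{[0,b]}|q|$. By the Hahn–Banach, Riesz and Carathéodory theorems, the functional $q\mapsto q(x_1)-q(0)$ is represented by a finitely supported signed measure $\sigma$ on $[0,b]$ with $|\sigma|([0,b])\le2/\alpha$.

Taking $q=1$ shows that the positive and negative parts $\sigma_+$ and $\sigma_-$ have the same mass, which is at most $1/\alpha$. Let $\mathbf 1_x$ be the unit point mass at $x$. The measures

$$\mu=\mathbf 1_{x_1}+\sigma_-,\qquad\mu'=\mathbf 1_0+\sigma_+$$

have the same moments of orders $0,\dots,L$.

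**Step 3: two indistinguishable priors.** Let $\nu=4nw$. An *$i$-line* is a subset of $\Omega$ obtained by fixing the values of $C$ and $A_i$. For a finitely supported measure $\pi$ on $[0,b]$, define the random measure $M_i(\pi)$ as the sum of the following independent parts:

- the uniform measure on $\Omega$ of mass $\nu\pi\{0\}$;
- for each $x>0$, a $\mathrm{Poi}(\nu\pi\{x\}/x)$ number of independent uniformly chosen $i$-lines, each carrying a uniform measure of mass $x$.

Consider a Poisson process with random intensity $M_i(\pi)$. It is a superposition of clusters, where a cluster of size $j$ consists of $j$ independent uniform points on a uniformly chosen $i$-line. The numbers of clusters of sizes $j\ge1$ are independent Poisson variables with means

$$\frac\nu{j!}\int e^{-x}x^{j-1}\,\pi(dx),$$

with the convention $0^0=1$. Expand $e^{-x}$ and use the matching moments. The processes for $\mu$ and $\mu'$ are then at total variation distance at most

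$$\nu\sum_{j\ge1}\frac1{j!}\Big|\int e^{-x}x^{j-1}\,d(\mu-\mu')\Big|\le4\nu\sum_{d>L}\frac{(2b)^d}{d!}\le4\nu\,2^{-L}=o(1).\tag{14}$$

Under the first prior, let $P^\circ$ be the normalization of

$$M=M_1(\mathbf 1_{x_1})+M_1(\sigma_-)+M_2(\sigma_+),$$

with independent summands. (Define $P^\circ$ arbitrarily if $M=0$.) The second prior exchanges the two features.

By (14), the process with intensity $M$ is within $o(1)$ of the process with intensity $M_1(\mathbf 1_0)+M_1(\sigma_+)+M_2(\sigma_+)$. Since $M_1(\mathbf 1_0)$ is uniform on $\Omega$, the law of the latter process is invariant under exchanging the features. The processes under the two priors are therefore within $o(1)$ of each other.

Given $M$, the points of the process, listed in random order, are independent draws from $P^\circ$. W.h.p. there are at least $2nw$ of them. They thus supply the $\mathrm{Poi}(nw)$ observations with $T=0$, except with probability $o(1)$. The observations with $T\ne0$ have the same law under both priors. Hence the two mixture laws of the training sample are at total variation distance $o(1)$.

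**Step 4: separation of the gain ratios.** Let $J$ be the number of lines in $M_1(\mathbf 1_{x_1})$. W.h.p.,

$$J=(1+o(1))\,\nu/x_1\asymp n\ln n,\qquad\text{so}\qquad\ln J=\ell+k+O(1).$$

Under the normalization of this summand alone, $(C,A_1)$ has the empirical law of $J$ uniform draws from $[K']\times[a']$. The feature $A_2$ is uniform and independent of $(C,A_1)$.

The empirical entropy of $J$ uniform draws from $S$ symbols is at least $-\ln\sum_x\hat p_x^2$. Its mean is therefore at least $-\ln(1/J+1/S)$, and its variance is $O(\ln^2J/J)$ [16]. So w.h.p. it exceeds $\ln\min\{J,S\}-1$. Apply this to $C$ and to $A_1$, and note that their joint entropy is at most $\ln J$. For this summand we obtain

$$H^\circ(A_1|C)\le\ell+O(1),\quad H^\circ(A_1)\ge\min\{\ell+k,\alpha\}-O(1),\quad H^\circ(A_2|C)\ge\alpha-O(1).\tag{15}$$

The total mass of the other two summands has mean at most $2\nu/\alpha$ and variance at most $2\nu b/\alpha$. W.h.p. they carry a fraction at most $4/\alpha$ of $M$. Condition on whether a draw comes from the first summand or from the rest. This shows that including the rest changes each of $H^\circ(A_i)$ and $H^\circ(A_i|C)$ by at most $(4/\alpha)\alpha+\ln2$. So (15) also holds w.h.p. for $P^\circ$.

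By (12), (13) and (15), w.h.p. under the first prior we have $P\in\mathcal P$ and

$$G_1-G_2=R_2-R_1\ge\phi(\ell,t)-O(1/\alpha)>\delta,$$

provided that $\Gamma$ is large. Under the second prior the features are reversed. Since the samples are indistinguishable, every rule has average mistake probability at least $1/2-o(1)$ over the two priors. ∎

## C Proof of Theorem 2

Let $m$ be as in Lemma 2. Since $\ln n^\star\asymp\ln(aK)$, both stated thresholds correspond to

$$m\asymp\alpha Ke^{\ell_\delta}.$$

**Achievability.** If $c_4$ is large enough, then $\ell_m\ge\ell_\delta+\Gamma$. Apply Lemma 3 with $v(p)=(1+mp)^{-2}$ and $\rho=0$. It gives (11) for the substitution rule, so $\mathrm{err}\to0$ for large $\Gamma$.

**Converse.** Theorem 1 covers $n\le c_1n^\star$, so assume that $n\ge c_1n^\star$. Take a new constant $\Gamma$, put $\ell=\ell_\delta-\Gamma$, and choose $t$ as in (12). We use the construction of Step 1 in Appendix B.2, with the following $P^\circ$.

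- The label $C$ is uniform on $[K']$.
- Given $C=j$, the feature $A_1$ is uniform on $\{js+1,\dots,js+s\}$ modulo $a'$, where $s=\lfloor e^\ell\rfloor$.
- The feature $A_2$ is uniform on $[a']$ and independent of $(C,A_1)$.

We make one change. When $T\ne0$, let $A_1=(T,Z)$, where $Z$ is an independent bit with $(1-w)H(Z)=wu$, and $u\ge1$ is a constant to be chosen. This adds $wu$ to both $H(A_1)$ and $H(A_1|C)$. Then $P\in\mathcal P$, and (12) and (13) give

$$R_2-R_1\ge\delta+\frac{\delta^2\Gamma-O(u)}\alpha.\tag{16}$$

Put $\Lambda=\ln(mw)$. Since $n\ge c_1n^\star$, we have $\Lambda\gtrsim\alpha$. If $c_3$ is small enough in terms of $\Gamma$, we also have $\Lambda\le\ell+k$.

Let $X$ be any of $C$, $A_i$ or $(A_i,C)$. On $\{T\ne0\}$ it takes at most $2K_0$ values. On $\{T=0\}$ it takes some number $S_X$ of values, each with probability of order $w/S_X$. Since $\ln(1/p)-f(p)=-\ln(p+1/m)$, equation (4) gives, w.h.p.,

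$$\hat H(X)/w=t+\min\{\ln S_X,\Lambda\}+O(1),$$

with $u$ added if $X$ contains $A_1$. Up to $O(1)$, the values of $\ln S_X$ for $C$, $A_1$, $A_2$, $(A_1,C)$ and $(A_2,C)$ are, in that order,

$$k,\qquad\min\{\ell+k,\alpha\},\qquad\alpha,\qquad\ell+k,\qquad\alpha+k.$$

With $d=(\Lambda-k)_+$ and $q=t+\min\{\alpha,\Lambda\}\asymp\alpha$, it follows that

$$\hat R_1=\frac{d+u}{q+u}+O(1/\alpha),\qquad\hat R_2=\frac dq+O(1/\alpha),$$

where the implied constants do not depend on $u$ or $\Gamma$.

The ratio $d/q$ is nondecreasing in $\Lambda$. At $\Lambda=\ell+k$ it is at most $1-\delta$, because $\phi(\ell,t)\ge\delta$. Hence

$$\hat R_1-\hat R_2\ge\frac{u\delta}{q+u}-O(1/\alpha).$$

Choose $u$ so that this is positive, and then $\Gamma$ so that the right side of (16) exceeds $\delta$. W.h.p. the substitution rule selects $A_2$, although $G_2<G_1-\delta$. ∎
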